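\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Pcc}{\mathbb{P}_{\mathrm{cc}}}
\newcommand{\Ycas}{Y_{\mathrm{cas}}}
\newcommand{\Ncas}{N_{\mathrm{cas}}}

\begin{document}
\title{Observational Learning with a Budget:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner can spend a limited budget on the two qualities of a binary signal that Bayesian agents observe in turn. Wu, Poojary and Berry showed that the probability of a correct cascade is maximized either by spending everything on the larger quality or by making the two qualities equal. We give a short, self-contained proof. Each term of their series for this probability is a maximum of polynomials, and two first-order conditions show that one allocation maximizes all the terms. We also show that their convention for rational cascade constants cannot be dropped from the theorem.
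\end{abstract}

\section{Introduction}

Suppose that buyers come one at a time to an item of unknown value. Each has a noisy private signal and sees what the earlier buyers did. The public record may come to outweigh any single signal, and from then on everyone takes the same action, right or wrong. These \emph{information cascades} were introduced in \cite{bhw,banerjee,welch}.

Wu, Poojary and Berry \cite{wpb} ask how a planner should divide a budget between the accuracy of the signal for a good item and its accuracy for a bad one. Their main theorem says that one of two strategies is optimal. Their objective is the probability of a correct cascade, with the convention that a formula valid for an irrational \emph{cascade constant} is used for every asymmetric channel. We prove this theorem for the same objective and the same range of parameters.

In related work, Pastine and Pastine \cite{pastine} found by simulation that a gain in accuracy which breaks the symmetry of the channel can make a wrong cascade more likely. Sato and Shimizu \cite{sato} compare general information structures in social learning, for all preferences at once. The only earlier proof of the allocation theorem that we know is the one in \cite{wpb}. Once the series for the objective is available, that proof uses seven lemmas and three propositions. It differentiates the cascade constant, locates the jumps of a floor function, checks that they cancel, and proves monotonicity between the jumps by a coupling and by estimating a quotient of derivatives. It then appeals to uniform convergence.

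We keep from \cite{wpb} the series, its derivation, and the plan of treating it term by term. Our new observation is that the floor function in each term is the solution of a maximization problem; the cancellation found in \cite{wpb} is the case of a tie. We can therefore treat that integer as one more variable to optimize, and it is enough to differentiate one polynomial at one point. No continuity of the objective, monotonicity of the cascade constant, or coupling is needed. Freezing a maximizer before differentiating is the familiar idea behind envelope theorems \cite{milgrom}, although we use no such theorem.

\section{Preliminaries}

\subsection{Model}

The value $V$ of the item is good ($G$) or bad ($B$), each with probability $1/2$. Given $V$, agents $1,2,\ldots$ receive independent signals in $\{H,L\}$ with
\[
\prob(H\mid G)=p,\qquad \prob(L\mid B)=q .
\]
Throughout, the \emph{qualities} $p,q$ lie in $(1/2,1)$. Each agent sees its own signal and all earlier actions. It buys ($Y$) if $G$ is the more likely value and declines ($N$) if $B$ is. In a tie it follows its signal, taking $Y$ on $H$ and $N$ on $L$.

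\subsection{Optimal decision and cascades}

The cascade constant is
\[
a=\log\frac{p}{1-q}\Big/\log\frac{q}{1-p}>0 .
\]
If $p=q$ then $a=1$. If $p<q$ then $p(1-p)>q(1-q)$, so $a>1$. A string of $i$ low and $k$ high signals has likelihood ratio, of $B$ against $G$,
\begin{equation}\label{eq:lr}
\frac{(1-q)^kq^i}{p^k(1-p)^i}=\Big(\frac{q}{1-p}\Big)^{h},
\qquad h=i-ak .
\end{equation}
The next signal changes $h$ to $h+1$ or $h-a$. Hence agents follow their signals, and so reveal them, as long as $-1\le h\le a$. Once $h<-1$, the next agent takes $Y$ on either signal. This reveals nothing, so all later agents do the same. We call this event a $Y$-cascade, $\Ycas$. Likewise $h>a$ starts an $N$-cascade, $\Ncas$.

Any run of more than $a+1$ low signals forces an exit from $[-1,a]$, so a cascade starts almost surely. The probability that it is correct is therefore
\begin{equation}\label{eq:cc}
\Pcc(p,q)=\tfrac12+\tfrac12\big[\prob(\Ycas\mid G)-\prob(\Ycas\mid B)\big].
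\end{equation}
Exchanging the labels of the values, signals and actions shows that $\Pcc(p,q)=\Pcc(q,p)$.

\subsection{Optimal Budget Allocation Problem}

The planner starts with qualities $(p_1,p_2)$, where by symmetry $p_1\le p_2$, and has a budget $0\le b<1-p_2$. The feasible qualities are
\[
\mathcal F=\{(p_1+c_1,\,p_2+c_2): c_1,c_2\ge0,\ c_1+c_2\le b\}.
\]
The problem is to maximize over $\mathcal F$ the probability of a correct cascade, evaluated as in \eqref{eq:J} below.

\section{Markovian Analysis of Cascade Probability}

This section describes the objective and gives the observation on which the proof rests. All proofs are in the Appendix.

\subsection{Irrational Cascade Constant}

For integers $i,k\ge0$, define the polynomial
\[
D_{i,k}(p,q)=p^k(1-p)^i-(1-q)^kq^i ,
\]
and put
\[
k_i=\Big\lfloor\frac{i+1}{a}\Big\rfloor+1,\qquad
M_i(p,q)=D_{i,k_i}(p,q).
\]
Note that $k_i$ depends on $(p,q)$. Since $|D_{i,k}|\le q^i$, the series $\sum_i M_i$ converges. The following formulas are known \cite{wpb}; we derive them again for completeness.

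\begin{prop}\label{prop:formula}
If $a$ is irrational, then $\Pcc=\frac12+\frac12\sum_{i\ge0}M_i$. If $p=q$, then $\Pcc=p^2/(p^2+(1-p)^2)$.
\end{prop}

The integer $k_i$ is dictated by the agents' decisions, but it is also the best exponent that one could choose freely.

\begin{lemma}\label{lem:max}
For every $i\ge0$, we have $M_i=\max_{k\ge0}D_{i,k}$.
\end{lemma}

\subsection{Rational Cascade Constant}

When $a$ is rational, ties occur and the series need not equal $\Pcc$. The convention adopted at the end of \cite[Sec.~III-C]{wpb}, and in force for the main theorem there, is to use the series for all asymmetric channels and the exact probability for symmetric ones. Thus the objective is
\begin{equation}\label{eq:J}
J(p,q)=\begin{cases}
\frac12+\frac12\sum_{i\ge0}M_i(p,q), & p<q,\\[2pt]
p^2/(p^2+(1-p)^2), & p=q,\\[2pt]
J(q,p), & p>q.
\end{cases}
\end{equation}
It equals $\Pcc$ whenever $a$ is irrational or $a=1$.

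\section{Single-side Signal Quality Improvement}

Lemma~\ref{lem:max} lets us work with a fixed exponent $k$. We first raise $q$ alone.

\begin{lemma}\label{lem:single}
Let $i,k\ge1$. At any point where $D_{i,k}>0$, we have $\partial_qD_{i,k}>0$.
\end{lemma}

\section{Double-side Signal Quality Improvement}

We next move budget from $p$ to $q$.

\begin{lemma}\label{lem:double}
Let $1\le k\le2i$. At any point where $D_{i,k}\ge0$ and $D_{i,k}\ge D_{i,k-1}$, we have $(\partial_q-\partial_p)D_{i,k}>0$.
\end{lemma}

These two moves give the main result, \cite[Theorem~1]{wpb}.

\begin{theorem}\label{thm:main}
Let $\frac12<p_1\le p_2<1$ and $0\le b<1-p_2$, and put $m=(p_1+p_2+b)/2$. At least one of the points $(p_1,p_2+b)$ and $(m,m)$ belongs to $\mathcal F$ and maximizes $J$ over $\mathcal F$.
\end{theorem}

One may ask whether the convention in \eqref{eq:J} is only a convenience. It is in fact necessary.

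\begin{prop}\label{prop:example}
Theorem~\ref{thm:main} is false with $\Pcc$ in place of $J$. For $p_1=8/15$, $p_2=3/5$ and $b=0.34$, both strategies give $\Pcc<0.892$, whereas the feasible point $(8/15,14/15)$ gives $\Pcc>0.898$.
\end{prop}

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:formula}}

\begin{proof}
Let $a$ be irrational, so that $h=i-ak$ never equals $a-1$. From $h\in[-1,a-1)$, the action $Y$ starts a $Y$-cascade and $N$ starts no cascade. From $h\in(a-1,a]$, the action $N$ starts an $N$-cascade and $Y$ starts no cascade. So exactly one infinite sequence of actions avoids a cascade, and it contains infinitely many $N$'s because $h\ge-1$ along it.

A $Y$-cascade occurs exactly when the first departure from this sequence replaces an $N$ by a $Y$. If the $(i+1)$st $N$ is replaced, the history has $i$ actions $N$ and $k$ actions $Y$, where
\[
i-ak<-1\le i-a(k-1),
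\]
that is, $k=k_i$. Its probabilities under $G$ and $B$ differ by $D_{i,k_i}$. Summing over $i$ in \eqref{eq:cc} gives the series.

If $p=q$, then from $h=0$ two equal signals start a cascade and two unequal signals return to $h=0$. Two correct signals have probability $p^2$ and two wrong ones have probability $(1-p)^2$, which gives the second formula.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:max}}

\begin{proof}
We have
\[
D_{i,k+1}-D_{i,k}=(1-q)^kq^{i+1}-p^k(1-p)^{i+1}.
\]
By \eqref{eq:lr}, this is nonnegative exactly when $i+1-ak\ge0$, that is, when $k<k_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:single}}

\begin{proof}
Write $D_{i,k}=f(p)-f(1-q)$ with $f(t)=t^k(1-t)^i$. On $(0,1)$, $f'$ is positive to the left of $k/(i+k)$ and negative to the right. Since $1-q<p$ and $f(1-q)<f(p)$, the point $1-q$ lies strictly to the left. Hence $\partial_qD_{i,k}=f'(1-q)>0$.
\end{proof}

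\subsection{Proof of Lemma~\ref{lem:double}}

\begin{proof}
Passing from $D_{i,k}$ to $D_{i-1,k}$ multiplies the positive term by $1/(1-p)>2$ and the subtracted term by $1/q<2$. So $D_{i-1,k}>2D_{i,k}$, and the product rule gives
\begin{align*}
(\partial_q-\partial_p)D_{i,k}&=iD_{i-1,k}-kD_{i,k-1}\\
&>(2i-k)D_{i,k}\ge0 .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $z=(p_1,p_2+b)$. If $b=0$ then $\mathcal F=\{z\}$, so let $b>0$. If $(p,p)$ is feasible, then $p_2\le p\le m$. In that case $(m,m)$ is also feasible, and it is at least as good because $J(p,p)$ increases with $p$.

Every other feasible point, after exchanging its coordinates if necessary, has $p<q$ and lies in the compact triangle
\[
T=\{(p,q): p_1\le p\le q,\ p+q\le2m\}\subset(\tfrac12,1)^2 .
\]
It suffices to show that $M_i(u)\le M_i(z)$ for every such point $u$ and every $i$. At both $u$ and $z$ we have $a>1$, so $1\le k_i\le i+1$. In particular $M_0=p+q-1$ at these points, which settles $i=0$.

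Fix $i\ge1$, and choose $k\in\{0,\ldots,i+1\}$ and $w\in T$ \emph{jointly} to maximize $D_{i,k}(w)$. On $T$ we have $D_{i,0}<0<D_{i,i+1}$, because $p+q>1$ and $p(1-p)\ge q(1-q)$. Hence $D_{i,k}(w)>0$ and $1\le k\le i+1\le2i$. Maximality also gives $D_{i,k}(w)\ge D_{i,k-1}(w)$.

By Lemmas~\ref{lem:single} and~\ref{lem:double}, a small step from $w$ in either of the directions $(0,1)$ and $(-1,1)$ increases $D_{i,k}$. The first step stays in $T$ unless $p+q=2m$, and the second stays in $T$ unless $p=p_1$. Both equalities must therefore hold at $w$, so $w=z$. The choice of $(k,w)$ and Lemma~\ref{lem:max} now give
\[
M_i(u)\le D_{i,k}(z)\le M_i(z).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}

\begin{proof}
By \eqref{eq:cc}, $2\Pcc-1=\prob(\Ncas\mid B)-\prob(\Ncas\mid G)$.

The point $(8/15,14/15)$ costs $1/3<b$ and has $a=\log8/\log2=3$. From $h=0$, the histories $Y$, $NY$ and $NNYY$ start a $Y$-cascade, $NNNN$ starts an $N$-cascade, and $NNYN$ and $NNNY$ return to $0$. With $t=\prob(L\mid V)$, it follows that
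\[
\prob(\Ncas\mid V)=\frac{t^4}{1-2t^3(1-t)} .
\]
Taking $t=14/15$ and $t=7/15$ gives
\[
\Pcc=\frac12+\frac12\cdot\frac{38416-2401}{45137}>0.898 .
\]

The first strategy is $(8/15,0.94)$, at which $a=\log(80/9)/\log(141/70)\in(3,4)$. Here an $N$-cascade requires the first three signals to be low, and it is certain if the first four are low. Hence
\[
\Pcc\le\tfrac12+\tfrac12\big(0.94^3-(7/15)^4\big)<0.892 .
\]
The second strategy has $m<0.74$, so it gives
\[
\Pcc<\frac{0.74^2}{0.74^2+0.26^2}<0.892 .\qedhere
\]
\end{proof}

\end{document}
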